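\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\FDR}{\mathrm{FDR}}

\title{The Finite-Sample Price of Side Information\\ in the $\rho$-BH Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\rho$-BH procedure ranks hypotheses by a working likelihood ratio and chooses its threshold from the known null distributions. For independent tests without side information, it controls the false discovery rate (FDR) in finite samples however poor the working model is. Its version with side information was introduced with only an asymptotic guarantee. We determine how far that guarantee can be strengthened, assuming independent tests, continuous null distributions and correctly specified prior probabilities. As the level $\alpha$ tends to zero, the worst-case ratio $\FDR/\alpha$ for $m$ tests is $\sum_{k\le m}\{1/k-\alpha\log(1/\alpha)\}_++o(1)$, uniformly in $m$. For fixed $m$, the full Benjamini--Yekutieli factor is therefore approached under independence. More generally, suppose the working posterior odds are within a factor $\Gamma$ of the true odds and every prior null probability is at least $\tau$. Then the worst-case ratio is $\log\min\{m,1/\tau,D/\log(eD)\}$ up to an absolute additive constant, where $D=\min(\Gamma^2,1/\alpha)$. Finally, for $\alpha\le1/4$, if at least $r\ge D$ discoveries are always made, the worst-case relative excess has order exactly $\sqrt{D/r}$.
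\end{abstract}

\section{Introduction}

Large testing problems often come with covariates, such as the position of a voxel or the prevalence of a microbial taxon. A covariate may indicate how likely a signal is and how strong it should be. Using this information requires a model, and it is then important to know how much error control survives when the model is wrong.

The usual error criterion is the false discovery rate (FDR) of \citet{BH95}. In two-group models it is natural to rank hypotheses by their posterior null probabilities \citep{SC07,CSW19}, but a threshold computed from these probabilities inherits their errors. The $\rho$-BH procedure of \citet{QGX23} avoids this by using the working alternative only for ranking. Its threshold is of Benjamini--Hochberg (BH) type and is computed from the null distributions and the prior null probabilities. Without side information, the procedure controls the FDR under independence for every working alternative (their Theorem 2). With side information, they show that the marginal FDR is controlled asymptotically under regularity conditions (their Theorem 5). We ask for the best finite-sample bound that could accompany this second result.

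Earlier work on step-up rules that sum heterogeneous null distributions suggests that little should be lost. \citet{RW09} give a two-test example in which their multi-weighted procedure slightly exceeds its level, and they and \citet{DDR18} propose corrected procedures. For compound p-values, which are valid only on average over a fixed set of true nulls, \citet{A22} extends the bound $\alpha H_m$ of \citet{BY01}, where $H_m=\sum_{k\le m}1/k$. Under independence, \citet{BS25} reduce this bound to $1.93\alpha$ and give an example with FDR $7\alpha/6$. See \citet{ZBI26} for the boundary FDR. The known examples in which BH inflates the FDR by an unbounded factor rely on dependence \citep[e.g.,][]{GR08,S18,BS25,L26,LZ26}. The calibration of $\rho$-BH, however, is valid only after averaging over the random labels too. If all prior null probabilities are at least $\tau$, the results above bound its inflation factor $\FDR/\alpha$ by $\min(H_m,1.93/\tau)$. They do not say whether this factor is bounded, or how it depends on the quality of the ranking.

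We answer both questions for independent tests with known continuous null distributions and known priors. First, the inflation factor is unbounded. As $\alpha\to0$, its worst case tends to $H_m$ for fixed $m$, and its worst case over all $m$ is
\[
\log(1/\alpha)-\log\log(1/\alpha)+\gamma-1+o(1),
\]
where $\gamma$ is Euler's constant. Thirteen Gaussian tests at level $0.05$ can already have FDR above $0.12$. Second, we find the worst case up to an absolute additive constant as a joint function of $m$, $\alpha$, $\tau$ and the multiplicative error $\Gamma$ of the working posterior odds. The dependence on $\Gamma$ and on $1/\tau$ is logarithmic. Third, for $\alpha\le1/4$ we find the optimal rate at which the inflation disappears as the number of discoveries grows.

Section \ref{sec:main} sets up the problem and states the results. Section \ref{sec:num} gives numerical values and Section \ref{sec:disc} concludes. All proofs are in the Appendix.

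\section{Methodology and Main Results}\label{sec:main}

Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

\subsection{Problem formulation}

Fix covariates $s_1,\ldots,s_m$. The pairs $(\theta_i,X_i)$ are independent, with
\[
\theta_i\sim\mathrm{Ber}(\pi_i),\qquad X_i\mid\theta_i\sim(1-\theta_i)f_{0,i}+\theta_if_{1,i},
\]
where $\pi_i\in(0,1)$ and the densities may depend arbitrarily on $s_i$. We test $H_{0,i}:\theta_i=0$. The analyst knows $f_{0,i}$ and $\pi_i$, and fixes a working density $g_i$ and a weight $w_i>0$. The $\rho$-value is $\rho_i=f_{0,i}(X_i)/g_i(X_i)$ and the weighted $\rho$-value is $q_i=\rho_i/w_i$. We assume that $f_{0,i},f_{1,i},g_i$ are positive on the same set and that the null distribution function $c_i$ of $\rho_i$ is continuous. A choice of all these ingredients is called a \emph{configuration}. Let
\[
G(t)=\sum_{i=1}^m(1-\pi_i)c_i(w_it)=\sum_{i=1}^mP(\theta_i=0,\ q_i\le t).
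\]
At level $\alpha\in(0,1)$, the $\rho$-BH procedure with side information \citep[Algorithm 3]{QGX23} rejects the hypotheses with the $R$ smallest $q_i$, where
\begin{equation}\label{eq:proc}
R=\max\{k\le m:G(q_{(k)})\le\alpha k\},\qquad\max\emptyset=0.
\end{equation}
Its FDR is the expectation, over $(\theta_i,X_i)_{i\le m}$, of the number of false rejections divided by $R\vee1$.

The true posterior odds of the null and the conditional local false discovery rate (Clfdr) are
\[
q_i^*=\frac{(1-\pi_i)f_{0,i}(X_i)}{\pi_if_{1,i}(X_i)},\qquad L_i=\frac{q_i^*}{1+q_i^*}.
\]
For $\Gamma\in[1,\infty]$ and $\tau\in[0,1)$, consider the conditions
\begin{itemize}
\item[(C1)] $\Gamma^{-1}\le q_i/q_i^*\le\Gamma$ almost surely, for all $i$;
\item[(C2)] $1-\pi_i\ge\tau$ for all $i$.
\end{itemize}
The case $\Gamma=1$ is the oracle procedure, with $g_i=f_{1,i}$ and $w_i=\pi_i/(1-\pi_i)$. The case $\Gamma=\infty$, $\tau=0$ imposes no restriction. We study the worst-case inflation factor
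\[
\mathcal I_m(\alpha,\Gamma,\tau)=\sup\ \FDR/\alpha,
\]
where the supremum is over configurations of $m$ tests satisfying (C1) and (C2).

\subsection{Motivation and the unrestricted worst case}

Consider, more generally, the rule obtained by replacing $\alpha k$ in \eqref{eq:proc} with critical values $0=\alpha_0<\alpha_1<\cdots<\alpha_m$, and put $a_k=\alpha_k-\alpha_{k-1}$. A hypothesis with $G(q_i)\in(\alpha_{k-1},\alpha_k]$ is rejected only if $R\ge k$. This gives the familiar bound $\FDR\le\sum_ka_k/k$, which does not use independence \citep{BY01,BR08,A22}. The next result shows that independence does not improve it when $\alpha_m$ is small.

\begin{proposition}\label{prop:gauss}
Suppose all $a_k<1$. There are configurations with $f_{0,i}=N(0,1)$, a common Gaussian alternative and a common Gaussian working density for which the FDR of this rule is arbitrarily close to
\begin{equation}\label{eq:gauss}
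\sum_{k=1}^m\frac{a_k(1+\alpha_{k-1})}{k}\prod_{j>k}(1-a_j)\ \ge\ (1-\alpha_m)\sum_{k=1}^m\frac{a_k}{k}.
\end{equation}
\end{proposition}

In these configurations the weights fix the ranking. The $k$th hypothesis meets its critical value when it is null and narrowly misses it otherwise. The step-up rule therefore stops at the last true null. For the linear critical values in \eqref{eq:proc}, this mechanism is asymptotically the worst possible.

\begin{theorem}\label{thm:sharp}
Let $\lambda=\log(1/\alpha)$. As $\alpha\to0$, uniformly in $m\ge1$,
\[
\mathcal I_m(\alpha,\infty,0)=\sum_{k=1}^m\Big(\frac1k-\alpha\lambda\Big)_++O\Big(\frac{\log\lambda}{\lambda}\Big).
\]
In particular, $\mathcal I_m(\alpha,\infty,0)\to H_m$ for fixed $m$, and
$\sup_m\mathcal I_m(\alpha,\infty,0)=\lambda-\log\lambda+\gamma-1+o(1)$.
\end{theorem}

\subsection{$\rho$-BH under bounded misspecification}

The example above uses a badly wrong ranking and small prior null probabilities. The next theorem measures how much each feature matters.

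\begin{theorem}\label{thm:law}
Let
\[
D=\min(\Gamma^2,1/\alpha),\qquad M=\min\Big\{m,\ \frac1\tau,\ \frac{D}{\log(eD)}\Big\}.
\]
For all $m\ge1$, $\alpha\in(0,1)$, $\Gamma\in[1,\infty]$ and $\tau\in[0,1)$,
\[
\big|\mathcal I_m(\alpha,\Gamma,\tau)-\log M\big|\le C.
\]
\end{theorem}

\begin{remark}
If $m$, $1/\tau$ and $1/\alpha$ are all at least $\Gamma^2$, the worst-case inflation is $2\log\Gamma-\log\log(e\Gamma)+O(1)$. Compare the plug-in Clfdr rule, which keeps the average of $q_i/(1+q_i)$ over its rejections at most $\alpha$. Under (C1), $L_i\le h\{q_i/(1+q_i)\}$ for the increasing concave function $h(x)=\Gamma x/(1-x+\Gamma x)$, so that rule has FDR at most $h(\alpha)$. This value is approached when every $q_i$ is just below $\alpha/(1-\alpha)$ and $q_i^*=\Gamma q_i$. Its worst-case inflation in the same range is thus at least $\Gamma/2$. Calibrating with the true nulls and priors reduces a linear sensitivity to a logarithmic one, but does not remove it.
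\end{remark}

By Theorem \ref{thm:law}, the oracle procedure has $\FDR\le C\alpha$. Even here the constant cannot be one.

\begin{proposition}\label{prop:oracle}
For every $\alpha\in(0,1)$, $\mathcal I_2(\alpha,1,0)\ge(3-\alpha)/2$.
\end{proposition}

\subsection{$\rho$-BH with many discoveries}

The asymptotic theory of \citet{QGX23} concerns a growing number of rejections. The same quantity $D$ determines how many are needed for the FDR to be near its level.

\begin{theorem}\label{thm:rate}
Let $r\ge1$ be an integer and $D=\min(\Gamma^2,1/\alpha)$.
\begin{enumerate}
\item Every configuration satisfying \textup{(C1)} has
$\FDR\le\alpha(1+C\sqrt{D/r})+P(0<R<r)$.
\item If $\alpha\le1/4$ and $r\ge D$, some configuration satisfying \textup{(C1)} has $R\ge r$ almost surely and
$\FDR\ge\alpha(1+c\sqrt{D/r})$.
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $\alpha$, the first part gives $\limsup\FDR\le\alpha$ whenever $R\to\infty$ in probability. No monotonicity or crossing condition on the population FDR curve is needed, and the threshold need not converge.
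\end{remark}

\section{Numerical Illustration}\label{sec:num}

The constants in Theorems \ref{thm:law} and \ref{thm:rate} are not optimized, but Proposition \ref{prop:gauss} gives explicit values at ordinary levels. With $a_k=\alpha$, it yields
\[
1+\sum_{k=2}^m\frac{(1-\alpha)^{m-k+1}}{k}\ \le\ \mathcal I_m(\alpha,\infty,0)\ \le\ H_m.
\]
The table evaluates both sides, rounded outwards.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $m=2$ & $m=5$ & $m=13$\\
\hline
lower bound, $\alpha=0.05$ & 1.47 & 2.10 & 2.43\\
lower bound, $\alpha=0.01$ & 1.49 & 2.24 & 3.00\\
upper bound $H_m$ & 1.50 & 2.29 & 3.19\\
\hline
\end{tabular}
\end{center}
At these levels, five tests suffice to exceed the factor $1.93$ that holds for independent compound p-values.

\section{Discussions}\label{sec:disc}

Our results do not contradict the asymptotic theorems of \citet{QGX23}. They show that the finite-sample robustness of $\rho$-BH does not carry over to side information, and they identify what replaces it. A large inflation requires many tests, a small level, a poor ranking and some hypotheses that are a priori very likely to be non-null. If any one of these is absent, the inflation is bounded.

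We have not determined the exact constant for the oracle procedure. We show only that it is finite and at least $3/2$. We have also treated the priors as known and the working model as fixed, so errors from estimating $\pi_i$ are not covered by our upper bounds.

\appendix

\section{Proofs of Main Theorems and Propositions}

We first change scale. Put $T_i=G(q_i)/\alpha$ and $N(t)=\#\{i:T_i\le t\}$. The function $G$ is the continuous distribution function of the measure $\sum_iP(\theta_i=0,q_i\in\cdot)$, so it maps this measure to Lebesgue measure on $[0,G(\infty)]$. Hence
\begin{equation}\label{eq:mass}
\sum_iE\{L_i\I(a<T_i\le b)\}=\sum_iP(\theta_i=0,\ a<T_i\le b)\le\alpha(b-a),\qquad a<b.
\end{equation}
Since $L_i>0$, each $T_i$ is atomless and almost surely positive. With $k$ ranging over nonnegative integers,
\[
R=\max\{k:N(k)\ge k\},\qquad\text{and we set}\qquad R^+=\max\{k:N(k)+1\ge k\}.
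\]
Maximality gives $N(R)=R$, so the rejection set is $\{i:T_i\le R\}$. For $Y=(Y_i)_{i\le m}$ write
\[
S(Y)=\frac{\sum_iY_i\I(T_i\le R)}{R\vee1}.
\]
Conditioning on the data shows that $\FDR=ES(L)$.

Call $Y$ a \emph{$\beta$-marking} if $Y_i\in[0,1]$, the pairs $(T_i,Y_i)$ are independent, and $\sum_iE\{Y_i\I(\lceil T_i\rceil=k)\}\le\beta$ for all $k\ge1$. By \eqref{eq:mass}, $L$ is an $\alpha$-marking. We will also use the following union bound: if $V$ is a sum of independent indicators, $j\ge1$ is an integer and $EV\le xj$, then
\begin{equation}\label{eq:tail}
P(V\ge j)\le(xj)^j/j!\le(ex)^j.
\end{equation}
The first lemma adapts the standard leave-one-out argument \citep[e.g.,][]{FZ06}. All lemmas are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:loo}
For a $\beta$-marking $Y$ and integers $k,r\ge1$,
\[
E\Big\{\frac{\I(R\ge k\vee r)}{R\vee1}\sum_iY_i\I(\lceil T_i\rceil=k)\Big\}\le\beta\,E\Big\{\frac{\I(R^+\ge k)}{k\vee r\vee R}\Big\}.
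\]
In particular, $ES(Y)\le\beta H_m$.
\end{lemma}

For the lower bounds we prescribe the law of $(T_i,L_i)$ directly. A \emph{scheme} consists of a partition of an interval $(0,t_*]$ into finitely many consecutive intervals $I_1,I_2,\ldots$, called cells, and independent variables $T_1,\ldots,T_m\in(0,t_*]$ whose densities are constant on each cell. Cell $I_j$ carries a value $\ell_j\in(0,1)$ satisfying
\begin{equation}\label{eq:scheme}
\ell_j\sum_iP(T_i\in I_j)=\alpha|I_j|.
\end{equation}
We set $L_i=\ell_j$ when $T_i\in I_j$, define $N$, $R$ and $S$ as above, and call $o_j=\ell_j/(1-\ell_j)$ the odds of the cell.

\begin{lemma}\label{lem:real}
Suppose a scheme has $o_j\le\Gamma^2o_{j'}$ for all $j<j'$, and $EL_i>\tau$ for all $i$. Then there are configurations of $m$ tests satisfying \textup{(C1)} and \textup{(C2)} whose FDRs converge to the value $ES(L)$ of the scheme. If $R\ge r$ almost surely in the scheme, the same holds in these configurations.
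\end{lemma}

\subsection{Proof of Proposition \ref{prop:gauss}}

\begin{proof}
Take $f_{1,k}=N(\mu,1)$, $g_k=N(-1,1)$, $w_k=e^{-\kappa k}$ and $1-\pi_k=(1+\varepsilon)a_k$ with $\varepsilon>0$ small. Then $q_k=\exp(X_k+1/2+\kappa k)$. As $\kappa\to\infty$, eventually $q_1<\cdots<q_m$, and
\[
G(q_k)=(1+\varepsilon)\sum_ja_j\Phi\{X_k+\kappa(k-j)\}\to(1+\varepsilon)\{\alpha_{k-1}+a_k\Phi(X_k)\},
\]
where $\Phi$ is the standard normal distribution function. Thus $R$ converges almost surely to the largest $k$ for which
\[
\Phi(X_k)\le1-\frac{\varepsilon\alpha_k}{(1+\varepsilon)a_k},
\]
or to zero if there is none. Now let $\mu\to\infty$ and then $\varepsilon\to0$. With probability tending to one, this inequality holds exactly for those $k$ with $\theta_k=0$. In the limit, hypothesis $k$ is null with probability $a_k$, and the rule rejects all hypotheses up to the last null. The last null is $k$ with probability $a_k\prod_{j>k}(1-a_j)$, and the conditional expected number of false rejections is then $1+\alpha_{k-1}$. Bounded convergence gives the left side of \eqref{eq:gauss}. The inequality follows from $\prod_j(1-a_j)\ge1-\alpha_m$.
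\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

We need an upper bound and a construction. Write $\phi(x)=x/\log(ex)$ for $x\ge1$. This function is increasing, with $1\le\phi(x)\le x$ and $\phi(16x)\le16\phi(x)$.

\begin{lemma}\label{lem:upper}
Let $Y$ be a $\beta$-marking and $\lambda=\log(1/\beta)$. For $\beta$ below an absolute constant,
\[
ES(Y)\le\beta\Big\{\sum_{k=1}^m\Big(\frac1k-\beta\lambda\Big)_++C\frac{\log\lambda}{\lambda}\Big\}.
\]
For all $\beta\in(0,1]$, $ES(Y)\le\beta\{\log\phi(1/\beta)+C\}$.
\end{lemma}

The \emph{staircase scheme} has parameters $n\le m$, $\zeta\ge0$, $b_1,\ldots,b_n\in(0,1/2]$ and $\varepsilon_1,\ldots,\varepsilon_n\in(\alpha,1/2-\zeta]$. With $b_0=0$, its cells are
\[
I_k^-=(k-1+b_{k-1},k],\qquad I_k^+=(k,k+b_k],\qquad k=1,\ldots,n,
\]
followed by a last cell with value $1/2$. For $k\le n$, $T_k$ lies in $I_k^-$ with probability $\varepsilon_k$, in the last cell with probability $\zeta$, and otherwise in $I_k^+$. For $k>n$, $T_k$ lies in the last cell. The length of the last cell is set by \eqref{eq:scheme}, and it is omitted if it has no mass. The other values are
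\begin{equation}\label{eq:values}
\ell_k^-=\frac{\alpha(1-b_{k-1})}{\varepsilon_k},\qquad\ell_k^+=\frac{\alpha b_k}{1-\varepsilon_k-\zeta}.
\end{equation}

\begin{lemma}\label{lem:stair}
If $\alpha\le1/20$, the staircase scheme satisfies
\[
\frac{ES(L)}{\alpha}\ge\sum_{k=1}^n\frac1k\Big(1-b_{k-1}-k\zeta-\sum_{j=1}^n\varepsilon_j-11\alpha\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The upper bound is Lemma \ref{lem:upper} with $Y=L$ and $\beta=\alpha$. For the lower bound, let $n=\min\{m,\lfloor1/(\alpha\lambda)\rfloor\}$, so that the sum in the theorem equals $H_n-\alpha\lambda n$. Use the staircase with $\zeta=0$, $b_k=b$ and $\varepsilon_k=\alpha(1+b)$, and let $b\to0$. For small $\alpha$ we have $H_n\le\lambda$, so Lemmas \ref{lem:real} and \ref{lem:stair} give
\[
\mathcal I_m(\alpha,\infty,0)\ge H_n(1-\alpha n-11\alpha)\ge H_n-\alpha\lambda n-11\alpha\lambda.
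\]
This proves the expansion. The two special cases follow by taking $n=m$ and $n=\lfloor1/(\alpha\lambda)\rfloor$, and using $H_n=\log n+\gamma+o(1)$ in the latter.
\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}

Under (C1), the Clfdr is small up to a deterministic point of the ranking, and beyond that point the $T_i$ are sparse. Under (C2), the count $N$ fluctuates too much to stay one step short of its critical line. The next two lemmas make these statements precise.

\begin{lemma}\label{lem:split}
Under \textup{(C1)} there are $k_0\in\{0,1,\ldots,\infty\}$ and $\bar\ell\in[\alpha,16\alpha D]$ with the following properties. Put $L_i'=L_i\I(T_i\le k_0)$ and $L''=L-L'$. Then $L_i'\le\bar\ell$ almost surely, and for every integer $r\ge1$,
\[
E\{\I(R\ge r)S(L'')\}\le\alpha E\Big(1-\frac{k_0}{R\vee r}\Big)_++\frac{C\alpha}{\sqrt r}.
\]
\end{lemma}

\begin{lemma}\label{lem:anti}
Under \textup{(C2)} with $\tau\ge8\alpha$, $P(R<k\le R^+)\le C(\tau k)^{-1/2}$ for all integers $k\ge1$.
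\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:law}]
For the upper bound we treat the three terms of $M$ in turn. Lemma \ref{lem:loo} gives $\FDR/\alpha\le1+\log m$. Next, $L'/\bar\ell$ is an $(\alpha/\bar\ell)$-marking. Lemma \ref{lem:upper} and Lemma \ref{lem:split} with $r=1$ therefore give
\begin{equation}\label{eq:Dbound}
\FDR/\alpha\le\log\phi(\bar\ell/\alpha)+C\le\log\phi(D)+C.
\end{equation}
It remains to show $\FDR/\alpha\le\log(1/\tau)+C$. If $\tau<8\alpha$, this follows from \eqref{eq:Dbound}, since $\phi(D)\le1/\alpha<8/\tau$. Otherwise, summing Lemma \ref{lem:loo} over $k$ and applying Lemma \ref{lem:anti},
\[
\frac{\FDR}{\alpha}\le1+\sum_{k\ge1}\frac{P(R<k\le R^+)}{k}\le1+\sum_{k\ge1}\frac{\min\{1,C(\tau k)^{-1/2}\}}{k}\le\log(1/\tau)+C.
\]

For the lower bound we may assume $M\ge100$. Let $n=\lfloor M\rfloor$, so that $100\le n\le D\le1/\alpha$. Use the staircase with
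\[
b_k=\frac12\sqrt{\frac kn},\qquad\varepsilon_k=\frac{2}{Db_k},\qquad\zeta=\frac2n.
\]
These parameters are admissible because $4\alpha\le\varepsilon_k\le4/\sqrt n\le0.4$. By \eqref{eq:values}, both $\ell_k^-$ and $\ell_k^+$ lie in $[\alpha b_k,\alpha Db_k/2]\subset(0,1/4]$. Their odds therefore lie in $[\alpha b_k,\alpha Db_k]$. Since $b_k$ increases, $D\le\Gamma^2$ and the last cell has odds one, the odds condition of Lemma \ref{lem:real} holds. Also $EL_i>\zeta/2=1/n\ge\tau$ for every $i$. Finally,
\[
\sum_{k\le n}\frac{b_{k-1}}k\le1,\qquad\sum_{j\le n}\varepsilon_j+11\alpha\le\frac{8n+11}{D}\le\frac{19}{\log(eD)},\qquad H_n\le\log(eD).
\]
Lemmas \ref{lem:real} and \ref{lem:stair} now yield $\mathcal I_m(\alpha,\Gamma,\tau)\ge H_n-1-2-19\ge\log M-22$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:oracle}}

\begin{proof}
Fix $\ell\in(\alpha,1)$. Let $T_1$ be uniform on $(0,1]$ and $T_2$ uniform on $(1,1+\ell/\alpha]$. These cells have values $\alpha$ and $\ell$, so Lemma \ref{lem:real} applies with $\Gamma=1$. The first hypothesis is always rejected, and the second is rejected with probability $\alpha/\ell$. Hence $ES(L)=\alpha+(\alpha/\ell)(\ell-\alpha)/2$. Let $\ell\to1$.
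\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}
For the first part, take $k_0$, $\bar\ell$ and $L'$ from Lemma \ref{lem:split}. Let $W(k)=\sum_iL_i'\I(T_i\le k)$ and $\Delta(k)=|W(k)-EW(k)|$. Since $EW(k)\le\alpha(k\wedge k_0)$,
\[
\I(R\ge r)S(L')\le\alpha\min\Big(1,\frac{k_0}{R\vee r}\Big)+\sup_{k\ge r}\frac{\Delta(k)}k.
\]
Adding the bound of Lemma \ref{lem:split} gives
\[
\FDR\le P(0<R<r)+\alpha+\frac{C\alpha}{\sqrt r}+E\sup_{k\ge r}\frac{\Delta(k)}k.
\]
Let $\sigma_i$ be independent random signs. Symmetrization, followed by Doob's $L^2$ inequality conditionally on the data, gives
\[
E\max_{k\le n}\Delta(k)\le2E\max_{k\le n}\Big|\sum_i\sigma_iL_i'\I(T_i\le k)\Big|\le4\Big[\sum_iE\{(L_i')^2\I(T_i\le n)\}\Big]^{1/2}\le4\sqrt{\bar\ell\alpha n}.
\]
Summing over the blocks $2^jr\le k\le2^{j+1}r$, $j\ge0$, bounds the expected supremum by $C\sqrt{\bar\ell\alpha/r}\le C\alpha\sqrt{D/r}$. This proves the first part.

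For the second part, fix integers $d\ge1$ and $n\ge2$ with $d\alpha\le1/4$, and put $t=r+(2d-1)n$. Consider a scheme with three groups of hypotheses.
\begin{itemize}
\item Group A has $r$ members, uniform on the cell $(0,r]$ of value $\alpha$.
\item Group B has $2n$ members. Each lies with probability $1/2$ in the cell $(r,r+dn]$ of value $d\alpha$, and otherwise in the last cell $(t,t+n/(2\alpha)]$ of value $1/2$.
\item Group C has $2(d-1)n$ members. Each has its own cell of length $1/2$ and value $\alpha/2$, and these cells partition $(r+dn,t]$.
\end{itemize}
Then $R\ge r$ and $m=r+2dn$. Let $n+J$ be the number of members of B in $(r,r+dn]$, so that $N(t)=t+J$. We have
\begin{equation}\label{eq:clt}
E\{J\,\I(1\le J\le n/2)\}\ge c\sqrt n,
\end{equation}
by the central limit theorem and because the left side is positive for each $n\ge2$. Write $S(L)-\alpha=U/R$ with $U=\sum_i(L_i-\alpha)\I(T_i\le R)$.

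Suppose $D\ge8$. Take $d=\lfloor D/4\rfloor$ and $n=\lceil r/d\rceil$, so $m\le5r$. All odds before the last cell lie in $[\alpha/2,2d\alpha]$, and $4d\le\Gamma^2$, so Lemma \ref{lem:real} applies. We claim that $U\ge\alpha(d-1)J_+$. If $R\ge t$, the points in $(0,t]$ contribute exactly $\alpha(d-1)J$ to $U$. A further $R-t-J\ge(-J)_+$ points are rejected in the last cell, each contributing $1/2-\alpha\ge\alpha(d-1)$, and the claim follows. If $R<t$, then $J<0$, and $N(k)=k+J-(t-k)<k$ for all integers $k\in[r+dn,t]$. No member of C is then rejected, so $U\ge0$ and the claim again holds. By \eqref{eq:clt},
\[
ES(L)-\alpha\ge\frac{c\alpha(d-1)\sqrt n}{5r}\ge c\alpha\sqrt{D/r}.
\]

Suppose $D<8$. Take $d=1$ and $n=r+1$, so again $m\le5r$. Group C is empty and the odds are nondecreasing, so Lemma \ref{lem:real} applies. Here $U$ is at least a quarter of the number of rejections in the last cell. Given $J=j\in[1,n/2]$, we have $R\ge t+j$, and each of the $n-j\ge n/2$ points in the last cell lies in $(t,t+j]$ with probability $2\alpha j/n$. Hence $E(U\mid J=j)\ge\alpha j/4$, and \eqref{eq:clt} gives $ES(L)-\alpha\ge c\alpha/\sqrt r\ge c\alpha\sqrt{D/r}$.

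In both cases Lemma \ref{lem:real} supplies the required configuration, after reducing $c$.
\end{proof}

\section{Proofs of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:loo}}

\begin{proof}
Let $R_i$ be the value of $R$ when $T_i$ is replaced by zero. It is independent of $(T_i,Y_i)$, and $R\le R_i\le R^+$. If $T_i\le R_i$, then $N(R_i)\ge R_i$ and so $R=R_i$. Thus $\{T_i\le R\}=\{T_i\le R_i\}$, with $R=R_i$ on this event. The left side of the lemma therefore equals
\[
\sum_iE\{Y_i\I(\lceil T_i\rceil=k)\}\,E\Big\{\frac{\I(R_i\ge k\vee r)}{R_i}\Big\}.
\]
The last fraction is at most $\I(R^+\ge k)/(k\vee r\vee R)$, which proves the inequality. Summing over $k\le m$ with $r=1$ gives $ES(Y)\le\beta H_m$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:real}}

\begin{proof}
There are finitely many cells, so we may take $\Gamma$ finite. Let $X_i$ be the variable $T_i$ of the scheme, with density $f_i$. For $\varepsilon>0$ and $x\in I_j$, put
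\[
q^*(x)=o_je^{\varepsilon(x-t_*)},\qquad q(x)=\Gamma e^{\varepsilon(x-t_*)}\min_{j'\ge j}o_{j'},\qquad\ell(x)=\frac{q^*(x)}{1+q^*(x)}.
\]
Then $q$ is strictly increasing and $\Gamma^{-1}\le q/q^*\le\Gamma$. Define
\[
1-\pi_i=\int\ell f_i,\quad f_{0,i}=\frac{\ell f_i}{1-\pi_i},\quad f_{1,i}=\frac{(1-\ell)f_i}{\pi_i},\quad w_i=\int\frac{f_{0,i}}q,\quad g_i=\frac{f_{0,i}}{w_iq}.
\]
This is a configuration in which $X_i$ has marginal density $f_i$, $q_i=q(X_i)$ and $q_i^*=q^*(X_i)$. It satisfies (C1), and it satisfies (C2) for small $\varepsilon$. By \eqref{eq:scheme},
\[
G\{q(x)\}=\int_0^x\ell\sum_if_i\ \uparrow\ \alpha x\qquad\text{as }\varepsilon\downarrow0.
\]
Thus $G(q_i)/\alpha\le X_i$, and the configuration makes at least as many rejections as the scheme. For small $\varepsilon$, $\lceil G(q_i)/\alpha\rceil=\lceil X_i\rceil$ for all $i$, so the two rejection sets eventually agree. The Clfdr values also converge, and bounded convergence finishes the proof.
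\end{proof}

\subsection{Proof of Lemma \ref{lem:upper}}

We use Lemma \ref{lem:loo} for small ranks and a maximal ratio, in the spirit of \citet{S18}, for large ranks. The point is that the two contributions cannot both be large on the same event.

\begin{proof}
Replacing each $Y_i$ by a conditionally independent $\mathrm{Ber}(Y_i)$ variable, we may assume $Y_i\in\{0,1\}$. Put $K=\lceil1/(\beta\lambda^2)\rceil$ and $v=\beta(H_K-1)$. Then $v=\beta\{\lambda+O(\log\lambda)\}$, $vK=O(1/\lambda)$, and $v\ge2e\beta$ for small $\beta$. We claim that
\begin{equation}\label{eq:claim}
\frac{ES(Y)}\beta\le\sum_{k=1}^m\Big(\frac1k-v\Big)_++vK+\frac{2e^2\beta}v.
\end{equation}
If $m\le K$, this follows from $ES(Y)\le\beta H_m$. Otherwise let
\[
V(k)=\sum_iY_i\I(K<T_i\le k),\qquad Z=\max_{K<k\le m}\frac{V(k)}k.
\]
By Lemma \ref{lem:loo}, the points in $(0,K]$ contribute at most $\beta E\sum_{k\le K}1/(k\vee R)$ to $ES(Y)$. This sum is at most $H_K$ always, and at most one when $R>K$. The other points contribute at most $E\{Z\I(R>K)\}$. Hence
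\begin{equation}\label{eq:max}
ES(Y)\le E\max(\beta H_K,\ \beta+Z)=\beta H_K+E(Z-v)_+.
\end{equation}
If $Z>z\ge v$, some $k\in(K,m]$ has $V(k)=j>zk$. For $j=1$ this requires $k<1/z$. For $j\ge2$ it implies $V(\lfloor j/z\rfloor)\ge j$, which has probability at most $(e\beta/z)^j$ by \eqref{eq:tail}. Therefore
\[
P(Z>z)\le\beta\,\#\{k\in(K,m]:k<1/z\}+2(e\beta/z)^2.
\]
Integration over $z\ge v$ gives $E(Z-v)_+\le\beta\sum_{K<k\le m}(1/k-v)_++2e^2\beta^2/v$. With \eqref{eq:max}, this proves \eqref{eq:claim}.

The last two terms of \eqref{eq:claim} are $O(1/\lambda)$. Replacing $v$ by $\beta\lambda$ in the sum changes $O\{1/(\beta\lambda)\}$ terms by $O(\beta\log\lambda)$ each. This proves the first assertion. For small $\beta$, the second follows because the sum is at most $1+\log\{1/(\beta\lambda)\}$. For $\beta$ bounded away from zero, it follows from $S(Y)\le1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stair}}

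\begin{proof}
Fix $k\le n$, and let $\Omega_k$ be the event that
\begin{enumerate}
\item $T_j\in I_j^+$ for all $j<k$, and $T_j\notin I_j^-$ for all $k<j\le n$;
\item for every integer $l\ge1$, fewer than $l$ of the $T_j$ with $j\ne k$ lie in $(n+b_n,n+l]$.
\end{enumerate}
This event is independent of $T_k$. The count in the second condition has mean at most $2\alpha l$. By \eqref{eq:tail},
\[
P(\Omega_k^c)\le\sum_j\varepsilon_j+k\zeta+\sum_{l\ge1}(2e\alpha)^l\le\sum_j\varepsilon_j+k\zeta+11\alpha.
\]
On $\Omega_k\cap\{T_k\in I_k^-\}$ we have $N(k)=k$. For $k<j\le n$, all of $T_j,\ldots,T_m$ exceed $j$, so $N(j)<j$. The second condition gives $N(n+l)<n+l$ for all $l\ge1$. Hence $R=k$, and hypothesis $k$ is rejected. Since $E\{L_k\I(T_k\in I_k^-)\}=\alpha(1-b_{k-1})$, it contributes at least
\[
\frac\alpha k(1-b_{k-1})P(\Omega_k)\ge\frac\alpha k\{1-b_{k-1}-P(\Omega_k^c)\}
\]
to $ES(L)$. Sum over $k$.
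\end{proof}

\subsection{Proof of Lemma \ref{lem:split}}

\begin{proof}
If $16\alpha\Gamma^2>1$, take $k_0=\infty$ and $\bar\ell=1$, so that $L''=0$. Otherwise $D=\Gamma^2$, and we put
\[
u=16\alpha\Gamma,\qquad t_0=G(u)/\alpha,\qquad k_0=\lfloor t_0\rfloor,\qquad\bar\ell=16\alpha\Gamma^2.
\]
If $T_i<t_0$, then $q_i<u$ and $L_i\le q_i^*\le\bar\ell$. As $T_i$ is atomless, $L_i'\le\bar\ell$ almost surely. If $T_i>t_0$, then $q_i>u$, so $q_i^*>16\alpha$ and $L_i\ge8\alpha$. By \eqref{eq:mass}, $E\{N(k+j)-N(k)\}\le j/8$ for integers $k>k_0$ and $j\ge0$. For such $k$ define
\[
\xi_k=\max\{j\ge0:N(k+j)-N(k)\ge j\}.
\]
Then \eqref{eq:tail} gives $P(\xi_k=j)\le(e/8)^j$, and so $E(1+\xi_k)^2\le C$.

Let $A=R\vee r\vee k_0$. Summing Lemma \ref{lem:loo} over $k>k_0$ gives
\[
E\{\I(R\ge r)S(L'')\}\le\alpha E\Big(1-\frac{k_0}{R\vee r}\Big)_++\alpha E\frac{(R^+-A)_+}{A+1}.
\]
Since $A\ge R$, we have $N(A+1)\le A$. If $R^+>A$, then $N(R^+)-N(A+1)\ge R^+-(A+1)$, so $R^+-A\le1+\xi_{A+1}$. By Jensen's inequality,
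\[
E\frac{(R^+-A)_+}{A+1}\le E\Big\{\sum_{k>r\vee k_0}\frac{(1+\xi_k)^2}{k^2}\Big\}^{1/2}\le\frac C{\sqrt r}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:anti}}

\begin{proof}
Let $B_n$ be the event that $\max_{n\le j\le2n}\{N(j)-j\}=-1$. If $R<k\le R^+$, then $N(j)-j\le-1$ for all integers $j\ge k$, with equality at $j=R^+$. So one of $B_k,B_{2k},B_{4k},\ldots$ occurs. It suffices to prove $P(B_n)\le C(\tau n)^{-1/2}$, and we may assume $n\ge4$.

Let $k_1$ be the first integer in $[n,2n]$ with $EN(k_1)\ge n/2$, or $k_1=2n+1$ if there is none. If $B_n$ occurs and its maximum is attained below $k_1$, then $k_1>n$ and $N(k_1-1)\ge n-1$. This count has mean and variance at most $n/2$, so Chebyshev's inequality bounds the probability by $8/n$.

It remains to bound $P(Q=-1)$ when $k_1\le2n$, where $Q=\max_{k_1\le j\le2n}\{N(j)-j\}$. Put
\[
p_i=\min\{P(T_i\le k_1),\ P(T_i>2n)\}.
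\]
By (C2), $p_i\ge\tau P(T_i\le k_1)-P(\theta_i=0,T_i\le2n)$. Summing and using \eqref{eq:mass} gives $\sum_ip_i\ge\tau n/2-2\alpha n\ge\tau n/4$.

Generate the $T_i$ as follows. Independently declare $i$ free with probability $2p_i$. For a free index, toss a fair coin to decide whether $T_i$ is drawn conditionally on $T_i\le k_1$ or conditionally on $T_i>2n$. For any other index, draw $T_i$ from the normalized remainder of its law. Let $F$ be the number of free indices, so that $EF\ge\tau n/2$. Given the free set and the other $T_i$, the variable $Q$ is a constant plus a $\mathrm{Bin}(F,1/2)$ variable. The atoms of this binomial law are at most $(F+1)^{-1/2}$. Since
\[
E\frac1{F+1}=\int_0^1E(x^F)\,dx\le\int_0^1e^{-(1-x)EF}\,dx\le\frac1{EF},
\]
Jensen's inequality gives $P(Q=-1)\le(\tau n/2)^{-1/2}$.
\end{proof}

\end{document}
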